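\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\conv}{conv}
\newcommand{\BQP}{\mathit{BQP}}
\newcommand{\eps}{\varepsilon}

\title[A trichotomy for convex hulls of quadratic functions]{Convex hulls for quadratic functions
with unit coefficients: a trichotomy for substitution-closed relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A relaxation of the Boolean quadric polytope is exact for a graph $G=(V,E)$ if it projects onto the
convex hull of the graph of $\sum_{ij\in E}x_ix_j$ over the unit cube. We consider all families of
relaxations that satisfy the McCormick inequalities and are closed under fixing, copying and
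complementing variables. There are only three possibilities: the exact graphs are the bipartite
graphs, they are all graphs, or they are coNP-hard to recognize. The last case includes the triangle
relaxation and every stronger such family other than the Boolean quadric polytope itself. It is even
NP-hard to distinguish graphs for which the triangle relaxation is exact from $n$-vertex graphs whose
convex hull has extension complexity at least $2^{n^{1-\eps}}$, for any fixed $\eps>0$. For the
weaker relaxation of Harris and Kalinowski, with one inequality for each triangle of $G$, deciding
exactness is coNP-complete when coefficients $1$ and $2$ are allowed. We also answer their questions
on odd wheels and on even cycles joined to an independent set.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Global solvers for nonconvex quadratic problems rely on convex relaxations, and the best relaxation
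of a single function is the convex hull of its graph. For a graph $G=(V,E)$ with
$V=[n]=\{1,\dots,n\}$ and positive coefficients $\omega_{ij}$, let
\[f(x)=\sum_{ij\in E}\omega_{ij}x_ix_j,\qquad X(f)=\conv\{(x,f(x)):x\in[0,1]^n\}.\]
We write $f_G$ for the function with unit coefficients. The set $X(f)$ is a polytope, and its
vertices are the points $(x,f(x))$ with $x$ binary~\cite{Rikun}. It is therefore the image of
Padberg's \emph{Boolean quadric polytope}~\cite{Padberg}
\[\BQP_n=\conv\{(x,y):x\in\{0,1\}^n,\ y_{ij}=x_ix_j\text{ for }1\le i<j\le n\}\]
under the map $\pi[f](x,y)=(x,\sum_{ij\in E}\omega_{ij}y_{ij})$. We call a relaxation $P$
\emph{exact} for $f$ if $\pi[f](P)=X(f)$. Two relaxations are standard. The polytope
$M_n\subseteq[0,1]^{n(n+1)/2}$ is given by the McCormick inequalities~\cite{McCormick}
\[\max\{0,x_i+x_j-1\}\le y_{ij}\le\min\{x_i,x_j\}.\]
The \emph{triangle relaxation} $\Delta_n\subseteq M_n$ also satisfies, for all distinct $i,j,k$,
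\begin{align}
x_i+x_j+x_k-y_{ij}-y_{ik}-y_{jk}&\le1,\label{eq:tri1}\\
y_{ik}+y_{jk}-y_{ij}&\le x_k.\label{eq:tri2}
\end{align}

The polytope $M_n$ is exact for $f_G$ precisely when $G$ is bipartite~\cite{Luedtke}, and a similar
characterization holds for arbitrary coefficients~\cite{Boland,Misener}. Gupte et al.~\cite{Gupte}
proposed to find out when other families of inequalities are exact, and treated cycles, cacti and
almost complete graphs. Harris and Kalinowski~\cite{HK} added even wheels and complete split graphs.
The triangle relaxation is exact if deleting one vertex makes $G$ bipartite~\cite{WRS}. Weller
\cite{Weller} and Michini~\cite{Michini} described, by excluded signed minors, the sign patterns for
which it is tight for \emph{all} coefficients with those signs. This does not tell us when it is
exact for the one function $f_G$.

Exactness can be proved by a method of Zuckerberg~\cite{Zuckerberg}, in the form given
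in~\cite{Gupte}. Let $\mu$ be Lebesgue measure. A \emph{realization} of $x$ is a family of sets
$X_i\subseteq[0,1)$, each a finite union of half-open intervals, with $\mu(X_i)=x_i$. Its \emph{cost}
is $\sum_{ij\in E}\omega_{ij}\mu(X_i\cap X_j)$.

\begin{theorem}[\cite{Gupte}]\label{thm:sets}
Suppose that $\pi[f](P)\supseteq X(f)$ and that $P$ satisfies the McCormick inequalities for the
edges of $G$. If for each $(x,y)\in P$ there is a realization of $x$ of cost at most
$\sum_{ij\in E}\omega_{ij}y_{ij}$, then $P$ is exact for $f$.
\end{theorem}

Indeed, a realization of cost $z$ writes $(x,z)$ as a convex combination of vertices of $X(f)$, and
the realization $X_i=[0,x_i)$ has cost at least $\sum\omega_{ij}y_{ij}$.

Our aim is to decide which relaxations can have a characterization like the one for $M_n$. We need
only one structural assumption. A \emph{substitution} replaces each of $x_1,\dots,x_n$ by $0$, $1$,
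$x'_j$ or $1-x'_j$ for some $j\in[m]$. Expanding the products and writing $x'_j$ for $(x'_j)^2$ and
$y'_{jl}$ for $x'_jx'_l$, we obtain an affine map $(x',y')\mapsto(x,y)$.

\begin{definition}
A \emph{scheme} is a sequence of sets $P_n$ with $\BQP_n\subseteq P_n\subseteq M_n$ such that every
substitution maps $P_m$ into $P_n$.
\end{definition}

\begin{example}\label{ex:schemes}
Both $M_n$ and $\Delta_n$ are schemes. Further schemes arise by adding to $\Delta_n$ all valid
inequalities on a bounded number of indices, the standard semidefinite constraint, or the constraints
implied by a fixed level of the Sherali--Adams or Lasserre hierarchy. Each differs from $\BQP_n$ for
large $n$~\cite{Laurent}. We may also add the Boros--Hammer inequalities~\cite{BH}, which linearize
$\ell(x)(\ell(x)-1)\ge0$ for affine functions $\ell$ with integer coefficients. They include Padberg's
clique, cut and generalized cut inequalities. They define a polytope~\cite{LS}, which differs from
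$\BQP_n$ for $n\ge6$~\cite{DL}.
\end{example}

\begin{theorem}\label{thm:main}
Let $(P_n)$ be a scheme, and let $\mathcal E$ be the class of graphs $G$ for which $P_{|V(G)|}$ is
exact for $f_G$.
\begin{enumerate}[(i)]
\item If $P_n\not\subseteq\Delta_n$ for some $n$, then $\mathcal E$ is the class of bipartite graphs.
\item If $P_n=\BQP_n$ for all $n$, then $\mathcal E$ is the class of all graphs.
\item In every other case, membership in $\mathcal E$ is coNP-hard. This holds even for graphs that
become bipartite after deleting $m$ vertices, where $m$ depends only on the scheme. It also holds for
every sequence $(Q_n)$ with $P_n\subseteq Q_n\subseteq\Delta_n$ in place of $(P_n)$.
\end{enumerate}
For $P_n=\Delta_n$, membership in $\mathcal E$ is coNP-complete.
\end{theorem}

Unless $\mathrm{NP}=\mathrm{coNP}$, the bipartite graphs are thus the only proper class of exact
graphs of a scheme for which membership has short, efficiently checkable certificates. The next
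result needs no closure assumption. It shows that the difficulty persists for strengthenings of
$\Delta_n$ that use arbitrary extra variables and depend on $G$, as long as they have fewer than
$2^{n^{1-\eps}}$ linear inequalities. The \emph{extension complexity} of a polytope is the least
number of facets of a polytope that projects onto it.

\begin{theorem}\label{thm:gap}
For every fixed $\eps\in(0,1)$, it is NP-hard to distinguish $n$-vertex graphs $G$ for which
$\Delta_n$ is exact for $f_G$ from those for which $X(f_G)$ has extension complexity at least
$2^{n^{1-\eps}}$.
\end{theorem}

Harris and Kalinowski studied the polytope $T(G)\subseteq[0,1]^{V\cup E}$ given by the McCormick
inequalities for the edges of $G$ and by~\eqref{eq:tri1} for the triangles of $G$. It is not a
scheme. They asked for which graphs it is exact for $f_G$~\cite[Problem~2]{HK}. We do not settle that
question, but we show that it becomes intractable once the coefficient $2$ is allowed, even on graphs
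where the answer for unit coefficients is always positive. Call a bipartite graph \emph{thin} if each
edge has an end of degree at most two.

\begin{theorem}\label{thm:joins}
Let $G$ be obtained by joining all vertices of a thin bipartite graph $H$ to all vertices of an
independent set of size $m$.
\begin{enumerate}[(i)]
\item The polytope $T(G)$ is exact for $f_G$.
\item Deciding whether $T(G)$ is exact for $f$ is coNP-complete when $m=2$, the edges of $H$ have
coefficient $1$, and the other edges have coefficient $1$ or $2$.
\end{enumerate}
\end{theorem}

Taking $H$ to be an even cycle in~(i) answers \cite[Problem~3]{HK}, and the case $m=1$ is their
theorem on even wheels. A variant of the argument answers \cite[Problem~1]{HK}. Here and below,
$x(S)=\sum_{i\in S}x_i$, and similarly for other vectors.

\begin{theorem}\label{thm:wheels}
Let $G$ be the wheel with hub $n$ and rim $C=[n-1]$ of length $2k+1$. Then $T(G)$ becomes exact for
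$f_G$ after adding the inequalities
\begin{equation}\label{eq:wheel}
y(E)\ge x(C)+kx_n-k,\qquad y(E)\ge 2x(C)+(k+1)x_n-(2k+1).
\end{equation}
\end{theorem}

Hardness is known for recognizing integral polyhedra~\cite{PY} and integral
$\{0,\frac12\}$-closures~\cite{BS}, where the inequality system is part of the input. It is also
known for exactness of the semidefinite Max-Cut bound on unweighted graphs~\cite{Bhardwaj}, which
concerns one optimal value. In Theorem~\ref{thm:main} the relaxation is fixed in advance, and
exactness means that it minimizes $f_G+\ell$ correctly for every linear $\ell$.

Section~\ref{sec:gadget} constructs a graph with two terminals from an exact cover instance. If a
cover exists, this graph can simulate the product of its terminal variables with either sign. If no
cover exists, every point of the triangle relaxation has a realization of no greater cost in which
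both terminal sets are initial intervals. Copies can then be glued together at their terminals
without losing exactness. Sections~\ref{sec:hard}, \ref{sec:joins} and~\ref{sec:wheels} prove the
theorems, and Section~\ref{sec:conclusion} lists open problems.

\section{A graph with two terminals}\label{sec:gadget}

We start from the NP-complete problem \textsc{Exact Cover by 3-Sets}~\cite{GJ}. The input is a set
$R$ of $3k$ elements and a family of triples in $R$, and the question is whether $k$ of the triples
partition $R$. By adding triples of new elements we may assume that $k$ is odd and $k\ge3$. A ternary
tree, in which every inner node has three children, can have any odd number of leaves. We build a
digraph $D$ with an integer \emph{charge} $q(v)$ at each node.
\begin{itemize}
\item Take a ternary tree with $k$ leaves, directed away from the root. Its inner nodes have charge
$2$. Merge its leaves into one node $d$ of charge $0$, keeping parallel arcs. Add a node $s^+$ of
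charge $1$ with an arc to the root.
\item Each element of $R$ is a node of charge $0$. Each triple is a node of charge $2$, with an arc
from $d$ and arcs to its three elements.
\item Take a ternary tree with leaf set $R$, directed towards the root. Its inner nodes have charge
$-2$. Add a node $s^-$ of charge $-1$ with an arc from the root.
\end{itemize}

Next we turn $D$ into a simple bipartite graph $H$ with sides $A$ and $B$. Put the nodes of negative
charge in $B$ and the other nodes in $A$. Replace each arc $(u,v)$ by a path $u,b,a,v$ with new
vertices $b\in B$ and $a\in A$, called \emph{relays}, of charges $-2$ and $2$. If $u\in B$, subdivide
$ub$ by a new vertex of $A$. If $v\in A$, subdivide $av$ by a new vertex of $B$. These subdividing
vertices are \emph{spacers} and have charge $0$.

The graph $K$ consists of $H$ and two nonadjacent \emph{terminals} $c_1,c_2$. Both are joined to all
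vertices of charge $\pm2$. In addition, $c_1$ is joined to $s^-$ and $c_2$ to $s^+$. Set $q_j(v)=1$ if
$v\in A$ is adjacent to $c_j$, $q_j(v)=-1$ if $v\in B$ is adjacent to $c_j$, and $q_j(v)=0$ otherwise.
Then
\begin{equation}\label{eq:charges}
q_1+q_2=q,\qquad q_2(Z)-q_1(Z)=|Z\cap\{s^+,s^-\}|\quad\text{for }Z\subseteq V(H).
\end{equation}
Let $e(Y,Y')$ count the edges of $H$ between $Y$ and $Y'$. A set $Z\subseteq V(H)$ is
\emph{balanced} if
\[s^+,s^-\in Z,\qquad q(Z)=0,\qquad q(Y)\le e(Y,Z\setminus Y)\quad\text{for all }Y\subseteq Z.\]

\begin{lemma}\label{lem:cover}
A balanced set exists if and only if there is an exact cover.
\end{lemma}

\begin{proof}
By the integral max-flow min-cut theorem, a set $Z$ containing $s^+$ and $s^-$ is balanced if and
only if some edges of $H[Z]$ can be oriented so that outdegree minus indegree equals $q(v)$ at each
$v\in Z$.

Consider such an orientation and the path replacing an arc $(u,v)$. A relay in $Z$ needs both of its
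edges, so $Z$ contains both relays of the path or neither. In the first case the path is oriented
from $u$ to $b$, from $a$ to $b$, and from $a$ to $v$. It adds one to the outdegree of $u$ and one to
the indegree of $v$, and we call the arc \emph{used}. In the second case no edge of the path is
oriented.

The arc leaving $s^+$ is used. A node of charge $2$ whose incoming arc is used must use all three
outgoing arcs. Hence $k$ used arcs enter $d$, and $k$ used arcs lead from $d$ to distinct triples.
Each of these triples uses the arcs to all its elements. An element has charge $0$ and only one
outgoing arc, so it receives at most one used arc. The $k$ triples are therefore disjoint.

Conversely, given an exact cover, delete the other triples and the inner vertices of the paths
replacing their arcs. Orienting all remaining paths as above shows that the remaining vertices form a
balanced set.
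\end{proof}

\begin{lemma}\label{lem:signs}
Suppose that a balanced set exists. For each $\sigma\in\{1,-1\}$ there is an affine function $\ell$
with
\[f_K(x)-\ell(x)\ge\sigma x_{c_1}x_{c_2}\qquad\text{for all binary }x.\]
Moreover, each $x_v$ with $v\in V(H)$ can be replaced by one of $0$, $x_{c_1}$, $1-x_{c_1}$ so that
equality holds for all binary $x_{c_1},x_{c_2}$.
\end{lemma}

\begin{proof}
It is enough to prove this for an induced subgraph containing the terminals. The other monomials are
nonnegative, and they vanish when the other variables are replaced by $0$.

For $\sigma=-1$, take one relay $v$. We have
$x_v(x_{c_1}+x_{c_2}-1)\ge-(1-x_{c_1})(1-x_{c_2})$, with equality for $x_v=1-x_{c_1}$.

For $\sigma=1$, take $K'=K[Z\cup\{c_1,c_2\}]$ with $Z$ balanced, and put
$N=q(A\cap Z)=-q(B\cap Z)$. The number of edges of $K'$ whose ends have equal values is
\[W(x)=\sum_{uv\in E(K')}(1-x_u-x_v+2x_ux_v).\]
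Let $Y=\{a\in A\cap Z:x_a=x_{c_1}\}\cup\{b\in B\cap Z:x_b\ne x_{c_1}\}$. If $x_{c_1}=x_{c_2}$, then
\[W(x)=N+q(Y)+e(Y,Z\setminus Y)\ge N,\]
because $-q(Y)=q(Z\setminus Y)$. If $x_{c_1}\ne x_{c_2}$, then each of the $N-1$ vertices of charge
$\pm2$ in $Z$ agrees with one terminal, so $W(x)\ge N-1$. In both cases equality holds when $Y=Z$,
that is, when $x_a=x_{c_1}$ on $A\cap Z$ and $x_b=1-x_{c_1}$ on $B\cap Z$. The two bounds together
read $W(x)\ge N-x_{c_1}-x_{c_2}+2x_{c_1}x_{c_2}$. Dividing by $2$ gives the claim.
\end{proof}

We now treat the case without a balanced set. Fix a point $(x,y)$ of the triangle relaxation on
$V(K)$, put $t_j=x_{c_j}$, and write $r^+=\max\{r,0\}$. We complement the variables of $B$ by setting
\[\xi_a=x_a,\quad\alpha_a^j=y_{ac_j}\quad(a\in A),\qquad
\xi_b=1-x_b,\quad\alpha_b^j=t_j-y_{bc_j}\quad(b\in B).\]
The McCormick inequalities for the pairs $vc_j$, including nonedges, become
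\begin{equation}\label{eq:box}
(\xi_v+t_j-1)^+\le\alpha_v^j\le\min\{\xi_v,t_j\}.
\end{equation}
For an edge $ab$ of $H$ with $a\in A$, define
\[\phi_{ab}(r)=\max\{0,\ \xi_a-\xi_b,\ \xi_a-\xi_b-r,\ r\}=r^++(\xi_a-\xi_b-r)^+,\qquad
\psi_{ab}(\alpha)=\max_j\phi_{ab}(\alpha_a^j-\alpha_b^j).\]
The function $\phi_{ab}$ is convex and $1$-Lipschitz. At $r=\alpha_a^j-\alpha_b^j$, its four entries
are the two McCormick lower bounds on $y_{ab}$ and the bounds from \eqref{eq:tri1}
and~\eqref{eq:tri2} for $a,b,c_j$. Thus $y_{ab}\ge\psi_{ab}(\alpha)$. Put
\[\Lambda(\alpha)=\sum_j\Bigl(\sum_{a\in A}q_j(a)\alpha_a^j+\sum_{b\in B}q_j(b)(\alpha_b^j-t_j)\Bigr),
\qquad\Psi(\alpha)=\Lambda(\alpha)+\sum_{ab\in E(H)}\psi_{ab}(\alpha).\]
Here $\Lambda(\alpha)$ is the sum of $y$ over the edges at the terminals. From now on we keep $x$
fixed and let $\alpha$ vary subject to~\eqref{eq:box}. We have shown that
\begin{equation}\label{eq:lower}
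\min\Psi\le y(E(K)).
\end{equation}
Call $\alpha$ \emph{nested} if $\alpha_v^i-\alpha_v^j\le(t_i-t_j)^+$ for all $v,i,j$.

\begin{lemma}\label{lem:nested}
If there is no balanced set, then $\Psi$ has a nested minimizer.
\end{lemma}

\begin{proof}
Among the minimizers, choose one with the least total violation
$\sum_{v,i,j}(\alpha_v^i-\alpha_v^j-(t_i-t_j)^+)^+$. Suppose that the pair $(i,j)$ has a violation,
and let $Z$ be the set of vertices at which $\alpha_v^i-\alpha_v^j$ is largest. Both bounds
in~\eqref{eq:box} are nondecreasing and $1$-Lipschitz in $t_j$. For $v\in Z$ it follows that
$\alpha_v^i$ is strictly above its lower bound and $\alpha_v^j$ is strictly below its upper bound.

Given $Y\subseteq Z$ and a small $\eps>0$, lower $\alpha^i$ by $\eps$ on $Y$ and raise $\alpha^j$ by
$\eps$ on $Z\setminus Y$. This preserves~\eqref{eq:box} and reduces the total violation, so it must
increase $\Psi$.

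For an edge $uv$ with $u\in Z$ and $v\notin Z$, we have
$\alpha_u^i-\alpha_v^i>\alpha_u^j-\alpha_v^j$. The move brings one of these two differences closer to
the other, so by convexity the term of $uv$ does not increase. An edge between $Y$ and
$Z\setminus Y$ gains at most $\eps$. All other edge terms are unchanged. The change in $\Psi$ is
therefore at most $\eps\theta(Y)$, where
\[\theta(Y)=-q_i(Y)+q_j(Z\setminus Y)+e(Y,Z\setminus Y)=q_j(Z)-q(Y)+e(Y,Z\setminus Y).\]
Since $\theta(Y)$ is a positive integer, $\theta(Y)\ge1$ for every $Y\subseteq Z$. On the other hand,
\eqref{eq:charges} gives
\[\theta(\emptyset)+\theta(Z)=q_j(Z)-q_i(Z)\le|Z\cap\{s^+,s^-\}|.\]
Hence $s^+,s^-\in Z$, $q_j(Z)=1$ and $q_i(Z)=-1$. So $q(Z)=0$, and $\theta(Y)\ge1$ becomes
$q(Y)\le e(Y,Z\setminus Y)$. Thus $Z$ is balanced, a contradiction.
\end{proof}

\begin{lemma}\label{lem:realize}
If $\Psi$ has a nested minimizer, then $x$ has a realization of cost $\min\Psi$ with
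$X_{c_1}=[0,t_1)$ and $X_{c_2}=[0,t_2)$.
\end{lemma}

\begin{proof}
The argument treats the terminals alike, so assume $t_1\le t_2$. Set $t_0=0$, $t_3=1$,
$\alpha_v^0=0$ and $\alpha_v^3=\xi_v$, and write
\[\lambda_j=t_j-t_{j-1},\qquad z_v^j=\alpha_v^j-\alpha_v^{j-1}\qquad(j=1,2,3).\]
A vector $\alpha$ is nested and satisfies~\eqref{eq:box} precisely when $0\le z_v^j\le\lambda_j$ for
all $v,j$. For such a vector put $I_v=\bigcup_j[t_{j-1},t_{j-1}+z_v^j)$. The sets $X_a=I_a$ for
$a\in A$, $X_b=[0,1)\setminus I_b$ for $b\in B$, and $X_{c_j}=[0,t_j)$ form a realization of cost
\begin{equation}\label{eq:cost}
\Lambda(\alpha)+\sum_{ab\in E(H)}\sum_j(z_a^j-z_b^j)^+.
\end{equation}
With $\delta_j=z_a^j-z_b^j$, we have
\[\psi_{ab}=\max\{\delta_1^++(\delta_2+\delta_3)^+,\ (\delta_1+\delta_2)^++\delta_3^+\}.\]
This equals $\sum_j\delta_j^+$ unless $\delta_1\delta_2<0$ and $\delta_2\delta_3<0$, in which case we
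say that the edge \emph{alternates}. It remains to find a nested minimizer with no alternating edge.

Since $\phi_{ab}$ is minimal at $0$ and at $\xi_a-\xi_b$, we may include $j=0$ and $j=3$ in the
maximum defining $\psi_{ab}$. Convexity then gives the following fact for any edge $uv$ of $H$ and
$j\in\{1,2\}$.
\begin{itemize}
\item[$(*)$] If $z_u^j>z_v^j$ or $z_u^{j+1}<z_v^{j+1}$, then slightly lowering $\alpha_u^j$ does not
increase the term of $uv$.
\end{itemize}

Let $\tau(v)=1$ on the relays in $A$ and their adjacent spacers, $\tau(v)=-1$ on the relays in $B$ and
their adjacent spacers, and $\tau(v)=0$ elsewhere. Choose a nested minimizer with the least value of
$\sum_v\tau(v)(\alpha_v^1+\alpha_v^2)$, and suppose that an edge $uv$ alternates. If it has a relay as
an end, call that end $u$ and put $w=u$. Otherwise one end is a spacer. Call it $u$, and let $w$ be
the relay adjacent to $u$.

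Assume first that $w\in A$. By alternation, there is $j\in\{1,2\}$ with $z_u^j>z_v^j$ and
$z_u^{j+1}<z_v^{j+1}$. In particular $z_u^j>0$ and $z_u^{j+1}<\lambda_{j+1}$, so $\alpha_u^j$ can be
lowered.
\begin{description}
\item[Case 1] $z_w^j>0$ and $z_w^{j+1}<\lambda_{j+1}$. Lower $\alpha^j$ by a small $\eps$ on the set
$\{u,w\}$. Then $\Lambda$ drops by $\eps$. Exactly two edges of $H$ leave this set. One is $uv$,
whose term does not increase by $(*)$, and the other gains at most $\eps$.
\item[Case 2] $z_w^j=0$ or $z_w^{j+1}=\lambda_{j+1}$. Then $u$ is a spacer, and $(*)$ applies to both
of its edges. Lower only $\alpha_u^j$, which leaves $\Lambda$ unchanged.
\end{description}
In either case we obtain a nested minimizer that contradicts our choice. If $w\in B$, choose $j$ with
$z_u^j<z_v^j$ and $z_u^{j+1}>z_v^{j+1}$ and raise $\alpha^j$ instead. The same argument applies with
the roles of the layers $j$ and $j+1$ exchanged, since now $q_j(w)=\tau(w)=\tau(u)=-1$.
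\end{proof}

\section{Hardness: Proofs of Theorems~\ref{thm:main} and~\ref{thm:gap}}\label{sec:hard}

Let $g(x)=\sum_{1\le i<j\le m}\gamma_{ij}x_ix_j$ have integer coefficients. Start with an independent
set $[m]$ and attach, for each pair $i<j$, exactly $|\gamma_{ij}|$ copies of $K$ with terminals $i$
and $j$. Call the resulting graph $G(g)$ and let $n$ be its number of vertices. It is simple, and
deleting $[m]$ makes it bipartite.

\begin{lemma}\label{lem:glue}
Let $G=G(g)$.
\begin{enumerate}[(a)]
\item If there is no exact cover, then $\Delta_n$ is exact for $f_G$.
\item If there is an exact cover, then there is an affine function $\ell$ with
$f_G(x)-\ell(x)\ge g(x_1,\dots,x_m)$ for binary $x$. Under a suitable substitution that keeps
$x_1,\dots,x_m$ and replaces the other variables, equality holds for all binary $x_1,\dots,x_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $(x,y)\in\Delta_n$ and apply Lemmas~\ref{lem:cover}, \ref{lem:nested}
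and~\ref{lem:realize} to each copy of $K$. All these realizations use $X_i=[0,x_i)$ at a terminal
$i$, so they combine into a realization of $x$. The copies partition the edges of $G$, so
by~\eqref{eq:lower} its cost is at most $y(E)$. Now apply Theorem~\ref{thm:sets}. For (b), sum the
inequalities of Lemma~\ref{lem:signs} over the copies, with $\sigma$ the sign of $\gamma_{ij}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (ii) is immediate. In part (i), bipartite graphs are exact because $P_n\subseteq M_n$. By
assumption, some point of the scheme violates a triangle inequality. Complementing $x_k$ exchanges
\eqref{eq:tri1} and~\eqref{eq:tri2}, so a substitution gives $(x',y')\in P_3$
violating~\eqref{eq:tri1}. A nonbipartite graph $G$ has an induced cycle $C$ of length $2k+1$.
Substitute
\[x'_1,\ x'_2,\ x'_3,\ 1-x'_3,\ x'_3,\ \dots,\ 1-x'_3,\ x'_3\]
along $C$, and $0$ elsewhere. The resulting point of $P_n$ satisfies
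\[y(E)=y'_{12}+y'_{13}+y'_{23}<x'_1+x'_2+x'_3-1=x(C)-k.\]
But $z\ge x(C)-k$ is valid for $(x,z)\in X(f_G)$, so $G\notin\mathcal E$.

In part (iii), we have $P_n\subseteq\Delta_n$ for all $n$, and we can fix $m$ and a point
$(x',y')\in P_m\setminus\BQP_m$. It violates an inequality $\sum\gamma_{ij}y_{ij}\ge\ell_0(x)$ that is
valid for $\BQP_m$, with $\gamma$ integral and $\ell_0$ affine. Use these coefficients for $g$. As
$g$ is fixed, $G=G(g)$ is computable in polynomial time from the exact cover instance.

If there is no exact cover, then $\Delta_n$ is exact for $f_G$, and so is every $Q_n$ between $P_n$
and $\Delta_n$. If there is one, Lemma~\ref{lem:glue}(b) shows that
$z\ge\ell(x)+\ell_0(x_1,\dots,x_m)$ is valid for $X(f_G)$. Let $(x,y)\in P_n$ be the image of
$(x',y')$ under the substitution of that lemma. Then
\[y(E)-\ell(x)=\sum\gamma_{ij}y'_{ij}<\ell_0(x').\]
The equality holds because both sides are affine in $(x',y')$ and agree at the vertices of the
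full-dimensional polytope $\BQP_m$. Hence no $Q_n\supseteq P_n$ is exact. This proves coNP-hardness.

Finally, the McCormick inequalities force $y_{ij}=x_ix_j$ at binary $x$. Thus $\Delta_n$ fails to be
exact if and only if $\pi[f_G](\Delta_n)$ has a vertex $w=(x,z)$ with $x$ not binary. Such a vertex
has polynomial encoding length, being the image of a vertex of $\Delta_n$. Linear programming can
verify that $w$ belongs to the projection and that there is no $h\ne0$ with both $w+h$ and $w-h$ in
it. So the problem is in coNP.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
G\"o\"os, Jain and Watson~\cite[Theorem~1 and Section~4]{GJW} construct explicit $m$-vertex graphs
$F$ of bounded degree whose stable set polytopes have extension complexity $2^{\Omega(m/\log m)}$.
Their construction from expanders takes polynomial time, and by adding isolated vertices we may
prescribe $m$. Take $m=|V(H)|^{\lceil2/\eps\rceil}$ and $G=G(f_F)$. Then $n=O(m^{1+\eps/2})$, so
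$n^{1-\eps}=o(m/\log m)$.

Without an exact cover, $\Delta_n$ is exact. With one, Lemma~\ref{lem:glue}(b) and $f_F\ge0$ show that
$z=\ell(x)$ defines a face of $X(f_G)$. Each vertex of this face satisfies $f_F(x_1,\dots,x_m)=0$, and
the substitution extends each binary zero of $f_F$ to such a vertex. The face therefore projects onto
the stable set polytope of $F$. Taking faces and projections cannot increase extension complexity,
which gives the bound for all sufficiently large instances.
\end{proof}

\section{Joins with an independent set: Proof of Theorem~\ref{thm:joins}}\label{sec:joins}

Now let $H$ be any thin bipartite graph with sides $A,B$ and unit coefficients, and let
$c_1,\dots,c_m$ be the added vertices. Give the edge $vc_j$ a positive integer coefficient
$\kappa_j(v)$, and put $q_j=\kappa_j$ on $A$ and $q_j=-\kappa_j$ on $B$. For $(x,y)\in T(G)$ we keep
the notation of Section~\ref{sec:gadget}, with $j\in[m]$. Since~\eqref{eq:tri2} is not available, we
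redefine
\[\phi_{ab}(r)=\max\{0,\ \xi_a-\xi_b,\ \xi_a-\xi_b-r\}.\]
This function is convex, $1$-Lipschitz and nonincreasing. As before,
$\min\Psi\le\sum\omega_{uv}y_{uv}$.

\begin{lemma}\label{lem:thin}
If $\Psi$ has a nested minimizer, then $x$ has a realization of cost $\min\Psi$.
\end{lemma}

\begin{proof}
Assume $t_1\le\dots\le t_m$ and define $z_v^j$ as in Lemma~\ref{lem:realize}, now with $m+1$ layers.
Again there is a realization of cost~\eqref{eq:cost}. For an edge $ab$ and $\delta_j=z_a^j-z_b^j$,
\[\psi_{ab}=\max_{0\le j\le m+1}(\delta_{j+1}+\dots+\delta_{m+1}).\]
Choose a nested minimizer with $\Lambda$ least. Suppose that $\delta_i>0>\delta_l$ for some $i<l$. We
may assume that the entries between them vanish. If $a$ has degree at most two in $H$, lower
$\alpha_a^i,\dots,\alpha_a^{l-1}$ by a small $\eps$. Otherwise $b$ has degree at most two, and we raise
$\alpha_b^i,\dots,\alpha_b^{l-1}$ by $\eps$. The signs of $\delta_i$ and $\delta_l$ ensure that all
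$z_v^j$ stay in $[0,\lambda_j]$.

The affected sums in $\psi_{ab}$ were strictly smaller than the sum for $j=i-1$, so $\psi_{ab}$ is
unchanged. At most one other edge is affected, and it gains at most $\eps$. Since $\Lambda$ drops by
at least $\eps$, this contradicts our choice. Hence no positive $\delta_j$ precedes a negative one,
and $\psi_{ab}=\sum_j\delta_j^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joins}(i)]
Here all $q_j$ are equal. Take a minimizer of $\Psi$, fix its values $\psi_{ab}$, and let $Q_j$ be the
set of vectors $\beta\in\mathbb R^{V(H)}$ that satisfy the bounds~\eqref{eq:box} for $t_j$ and
\[\xi_a-\xi_b-\beta_a+\beta_b\le\psi_{ab}\qquad(ab\in E(H)).\]
This polytope is closed under coordinatewise minimum and maximum. So the linear function
$\sum_vq_1(v)\beta_v$ has a coordinatewise least minimizer on $Q_j$. Replacing each $\alpha^j$ by it
keeps $\Psi$ minimal.

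Given $i,j$, put $\rho=(t_i-t_j)^+$. Then $\min\{\alpha^i,\alpha^j+\rho\mathbf1\}\in Q_i$ and
$\max\{\alpha^i-\rho\mathbf1,\alpha^j\}\in Q_j$. These two vectors have sum $\alpha^i+\alpha^j$, so both
are minimizers. As $\alpha^i$ is the least one, $\alpha^i\le\alpha^j+\rho\mathbf1$. Thus $\alpha$ is
nested, and Lemma~\ref{lem:thin} and Theorem~\ref{thm:sets} apply.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joins}(ii)]
Membership in coNP follows as for $\Delta_n$. We reduce from exact cover of $4k$ elements by
$4$-sets. This problem is NP-complete, as one sees by doubling the elements of one coordinate in
3-dimensional matching~\cite{GJ}.

Take a path with $2k$ vertices and ends $s^+,s^-$. Join each path vertex to two elements, using each
element once. Add a vertex for each $4$-set and join it to its elements. Put all these vertices and
one isolated vertex $v_0$ in $A$, and subdivide every edge by a vertex of $B$. The resulting graph
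$H$ is thin. Set
\[(\kappa_1(v),\kappa_2(v))=\begin{cases}
(1,2)&\text{for }v\in\{s^+,s^-\},\\
(2,2)&\text{for the other path vertices in $A$ and for the $4$-sets},\\
(1,1)&\text{otherwise.}\end{cases}\]
With $q=q_1+q_2$, \eqref{eq:charges} holds. Let $\kappa=\kappa_1+\kappa_2$. A \emph{factor} is a
subgraph of $H$ containing $s^+$ and $s^-$ in which every vertex $v$ has degree $\kappa(v)$. A factor
must contain the whole path and all its connections to the elements. Each element then has exactly
one further edge, and each $4$-set is either absent or connected to all its elements. Thus factors
correspond to exact covers.

Suppose that for some $x$ there is no nested minimizer, and repeat the proof of
Lemma~\ref{lem:nested}. For an edge $ab$ with $b\in Y$ and $a\in Z\setminus Y$, the move increases both
arguments of $\phi_{ab}$, so its term does not increase. We may therefore count only the edges from
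$A\cap Y$ to $(B\cap Z)\setminus Y$ in $\theta(Y)$. We obtain a set $Z$ containing $s^+,s^-$ with
\[q(Z)=0,\qquad q(Y)\le e\bigl(A\cap Y,(B\cap Z)\setminus Y\bigr)\quad(Y\subseteq Z).\]
The max-flow min-cut theorem, with edges directed from $A$ to $B$, gives a factor with vertex set $Z$.
Consequently, if there is no exact cover, then $T(G)$ is exact by Lemma~\ref{lem:thin}.

Conversely, let a factor have vertex set $Z$ and $N$ edges, so that $\kappa_1(Z)=N-1$. Put
$U=Z\cup\{c_1,c_2,v_0\}$. For binary $x$, let $W(x)$ be the total coefficient of the edges of $G[U]$
whose ends have equal values. If $x_{c_1}=x_{c_2}$, let $S$ be the set of vertices of $Z$ with that
value. At least $N-\kappa(S)$ factor edges avoid $S$, so $W(x)\ge N$. If $x_{c_1}\ne x_{c_2}$, then
$W(x)\ge\kappa_1(Z\cup\{v_0\})=N$. For $x$ supported on $U$ we have
\[W(x)=2f(x)+\sum_{uv\in E(G[U])}\omega_{uv}(1-x_u-x_v).\]
Let $x^*$ be $1/2$ on $U$ and $0$ elsewhere. It follows that $z\ge N/2$ whenever $(x^*,z)\in X(f)$.

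Now set $y_{ac_1}=y_{bc_2}=1/2$ for $a\in A\cap Z$ and $b\in B\cap Z$, and $y=0$ on all other edges.
Then $(x^*,y)\in T(G)$ and $\sum\omega_{uv}y_{uv}=(N-1)/2$. So $T(G)$ is not exact.
\end{proof}

\section{Odd wheels: Proof of Theorem~\ref{thm:wheels}}\label{sec:wheels}

By \cite[Theorem~2]{Gupte}, the convex envelope of $f_C$ at $w\in[0,1]^C$ is
\begin{equation}\label{eq:cycle}
\max\Bigl\{\sum_{ij\in E(C)}(w_i+w_j-1)^+,\ w(C)-k\Bigr\}.
\end{equation}
Considering $x_n=0$ and $x_n=1$ separately shows that the inequalities~\eqref{eq:wheel} are valid.
Let $(x,y)\in T(G)$ satisfy them, and put $t=x_n$. It suffices to find $z\le y(E)$ with
$(x,z)\in X(f_G)$.

Consider the decompositions $x_i=p_i+\bar p_i$ for $i\in C$, with $0\le p_i\le t$ and
$0\le\bar p_i\le1-t$. For a rim edge $ij$, set $u_{ij}=p_i+p_j-t$ and
$v_{ij}=\bar p_i+\bar p_j-(1-t)$. Define
\[\Phi(p)=p(C)+\sum_{e\in E(C)}\max\{0,v_e,u_e+v_e\}.\]
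The choice $p_i=y_{in}$ shows that $\min\Phi\le y(E)$. Take a minimizer with $p(C)$ least. If
$u_{ij}>0$ or $v_{ij}<0$, then slightly lowering $p_i$ would leave the term of $ij$ unchanged and
hence would not increase $\Phi$. So in that case $p_i=0$ or $\bar p_i=1-t$.

Since $C$ is odd, $2p_i-t$ is an alternating sum of the $u_e$. Hence $p_i>0$ if $\|u\|_1<t$, and also
if $u_{ij}>0$. Likewise, $\bar p_i<1-t$ if $\|v\|_1<1-t$ or $v_{ij}<0$. It follows that no edge has
$u_e>0>v_e$, and that
\begin{equation}\label{eq:signs}
\|u\|_1<t\ \Longrightarrow\ v\ge0,\qquad\|v\|_1<1-t\ \Longrightarrow\ u\le0.
\end{equation}
For any decomposition, applying~\eqref{eq:cycle} on the faces $x_n=1$ and $x_n=0$ gives
$(x,z)\in X(f_G)$ with
\[z=p(C)+\max\Bigl\{\sum_eu_e^+,\ p(C)-kt\Bigr\}+\max\Bigl\{\sum_ev_e^+,\ \bar p(C)-k(1-t)\Bigr\}.\]
In the two maxima, the first entry minus the second is $(\|u\|_1-t)/2$ and $(\|v\|_1-1+t)/2$,
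respectively. If $\|u\|_1\ge t$ and $\|v\|_1\ge1-t$, then $z=\Phi(p)\le y(E)$.

Otherwise at least one premise in~\eqref{eq:signs} holds. If both hold, lower $p_1$ until one of them
becomes an equality. This preserves $u\le0\le v$, and the alternating sums show that it preserves the
bounds on $p$ and $\bar p$. Two cases remain. If $u\le0$, $\|u\|_1\ge t$ and $\|v\|_1\le1-t$, then
$z=x(C)+kt-k$. If $v\ge0$, $\|u\|_1\le t$ and $\|v\|_1\ge1-t$, then $z=2x(C)+(k+1)t-(2k+1)$. In both
cases $z\le y(E)$ by~\eqref{eq:wheel}.\qed

\section{Conclusion}\label{sec:conclusion}

A scheme that is exact for even one nonbipartite graph either equals the Boolean quadric polytope or
has a coNP-hard class of exact graphs. Sufficient conditions such as Theorems~\ref{thm:joins}(i)
and~\ref{thm:wheels} remain within reach, but good characterizations require a restricted class of
graphs or a relaxation that is not a scheme, unless $\mathrm{NP}=\mathrm{coNP}$. Our reduction for
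$T(G)$ needs the coefficient $2$ to force all four edges at a vertex. This leaves the algorithmic
form of \cite[Problem~2]{HK} open.

\begin{problem}
Can one decide in polynomial time whether $T(G)$ is exact for $f_G$?
\end{problem}

The terminals in our graphs have large degree, and the construction does not preserve planarity.

\begin{problem}
What is the complexity of deciding whether $\Delta_n$ is exact for $f_G$ when $G$ is planar, or has
bounded degree?
\end{problem}

\end{document}
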